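\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\title{Submodular Bandits without Dominated Actions:\\ The Threshold Is $1/2$ for Cardinality and $1/4$ for Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic combinatorial bandits with monotone submodular rewards and bandit feedback, for learners that never play an action they already know to be suboptimal. Without this restriction, the best approximation ratio attainable in polynomially many rounds is $1-1/e$ under both cardinality and knapsack constraints. We show that the restriction separates the two. In the worst case over the learner's prior knowledge, the threshold is exactly $1/2$ for cardinality and matroid constraints and exactly $1/4$ for knapsack constraints. One algorithm has $\mathcal{O}(\sqrt T)$ regret at ratios $1/2$ and $1/4-\eta$, respectively, for any valid way of building confidence sets. The matching lower bounds hold even if the learner only avoids actions that it knows to be suboptimal before seeing any data. Optimism and Thompson sampling obey the restriction but fall far short of these thresholds: with $n$ base arms, their ratio can be $\mathcal{O}(n^{-1/2})$ over any polynomial horizon.
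\end{abstract}

\section{Introduction}

An advertiser choosing which users to sponsor, or a music service assembling a playlist, repeatedly selects a set of items and sees one noisy measure of how well the set did. Such tasks are combinatorial multi-armed bandit (CMAB) problems with bandit feedback. When the expected reward is submodular, the best set cannot be found in polynomially many rounds. The learner is therefore compared with a fraction $\alpha$ of the optimum, and its shortfall is called the $\alpha$-regret.

\citet{nie23} showed that every offline $\alpha$-approximation algorithm that is robust to evaluation errors yields a learner with sublinear $\alpha$-regret. In particular, they obtained $\alpha=1-1/e$ for monotone submodular rewards under both cardinality and knapsack constraints. Their learner plays whatever the offline algorithm queries, including small sets that it knows to be poor. They point out that upper confidence bound (UCB) methods and Thompson sampling (TS) never make such plays, and they leave unresolved whether those methods can work with bandit feedback.

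This raises a question about all learners: \emph{what ratio is possible for a learner that never plays an action it knows to be suboptimal?} We call an action dominated if some lottery over actions is strictly better under every reward function that the learner still considers possible. Avoiding such actions is a minimal duty to the user being served in the current round. It is also necessary for incentive compatibility, since no belief about the remaining reward functions makes a dominated recommendation worth following.

We answer the question for both constraints. Under a cardinality constraint the answer is $1/2$, the ratio of local search. Under a knapsack constraint it is $1/4$. The difference arises because one expensive item of known value can dominate almost every set of cheap items, although some set of cheap items is much better. To justify trying cheap items, the learner must put weight $\lambda$ on a specific conjecture about which of them are good. Only the remaining weight $1-\lambda$ can be used to steer the action toward informative items. The threshold turns out to be $\max_\lambda\lambda(1-\lambda)=1/4$.

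Our contributions are as follows.

\noindent{\bf 1.} We give a framework for learning without dominated actions. A single condition on the reward class, $(\alpha,\delta)$-informativeness, yields $\alpha$-regret $\delta\sqrt{T\log|D|}$ on an action set $D$. The confidence sets that determine what the learner knows are used as a black box.

\noindent{\bf 2.} We verify the condition for monotone submodular rewards, with $\alpha=1/2$ for cardinality and matroid constraints and $\alpha=1/4-\eta$ for knapsack constraints. The knapsack bound does not depend on the costs.

\noindent{\bf 3.} We prove that $1/4$ is optimal for knapsack constraints. Hence every learner that matches the knapsack ratios of \citet{nie23} must knowingly play suboptimal actions on some instances, and it must do so $n^{\Omega(1)}$ times. We also show that UCB and TS attain no constant ratio, even under a cardinality constraint.

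Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:info} introduces informativeness, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:app} applies it to submodular rewards. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Related Work}\label{sec:related}

\begin{table}[t]
\centering
\begin{tabular}{c|c|c|c}
\hline
Constraint & Threshold, any feasible action & Threshold, undominated & Our regret bound\\ \hline
Cardinality $k$ & $1-1/e\ ^{*}$ & $1/2\ ^{\dagger}$ & $\tilde{\mathcal O}(k\sqrt{nT})$\\
Matroid of rank $k$ & $1-1/e\ ^{**}$ & $1/2\ ^{\dagger}$ & $\tilde{\mathcal O}(k^{3/2}\sqrt{nT})$\\
Knapsack & $1-1/e\ ^{*}$ & $1/4$ & $n^{\mathcal O(1/\eta)}\sqrt T$\\ \hline
\end{tabular}
\caption{Monotone submodular rewards on $n$ base arms with bandit feedback. Regret is measured at ratio $1/2$ in the first two rows and $1/4-\eta$ in the last. $^{*}$Attained by \citet{nie23}. $^{**}$Attained by \citet{quinn26}. The optimality of $1-1/e$ is due to \citet{nw78}. $^\dagger$The impossibility half is a variant of a result of \citet{pedramfar26}.}
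\label{tab:results}
\end{table}

Table~\ref{tab:results} places our results next to those for unrestricted learners.

\paragraph{Submodular CMAB with bandit feedback.}
Since \citet{nie23}, regret bounds have been sharpened and extended to other constraints and to adversarial rewards \citep{tajdini24,wan26,nikolaou26,quinn26}. \citet{foster21} obtain square-root $1/2$-regret on matroids, given a regression oracle, by randomizing around a local optimum. None of these works requires exploratory actions to be undominated.

\paragraph{Restricted queries.}
The closest result is that of \citet{pedramfar26}, who show that $1/2$ is the optimal ratio when only bases of a matroid may be queried. Non-maximal sets are dominated when rewards are strictly increasing, so our cardinality lower bound is essentially theirs. Their matching algorithm does not address our question, because most bases may be dominated too, and more become dominated as data arrive. We know of no earlier counterpart of the knapsack threshold.

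\paragraph{Limits of optimism and incentivized exploration.}
UCB and TS can be inefficient in structured problems because they ignore suboptimal but informative actions \citep{russo18,lattimore17}. In incentivized exploration \citep{mansour15}, each recommendation must be a best response under a given prior. This can force exponentially long exploration even for linear rewards \citep{sellke23}. Our restriction is weaker and needs no prior, and we measure its price in the approximation ratio.

\paragraph{Techniques.}
Our condition is the information ratio of \citet{russo16}, restricted to undominated actions. We turn it into a worst-case guarantee by exploration by optimization \citep{lattimore21,xu23}, so that step adapts a known method. The rounding of costs follows grouping arguments from packing problems \citep{vega81,chekuri05}. The hard instances use the polynomial designs of \citet{nisan94}. The idea of prescribing submodular values on many nearly disjoint sets comes from \citet{balcan11}. The main new arguments are the differential inequality that gives $1/4$ and the construction that makes it tight.

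\section{Problem Statement}\label{sec:problem}

Let $\Omega$ be a set of $n\ge2$ base arms and $D\subseteq2^\Omega$ a family of at least two feasible actions. The learner knows a class $\cF$ of set functions that take values in $[0,1]$ on $D$. The expected reward function $f\in\cF$ is unknown. In round $t\le T$ the learner plays $A_t\in D$ and observes only a reward in $[0,1]$ with conditional mean $f(A_t)$. We let rewards take countably many values, solely to avoid measurability conditions. Write $g^*=\max_{A\in D}g(A)$. The expected $\alpha$-regret is
\[
\E[\mathcal R_T]=\alpha Tf^*-\E\sum_{t=1}^Tf(A_t).
\]

\begin{definition}[Dominated action]
Let $V$ be a nonempty set of functions. An action $A$ is \emph{dominated on $V$} if there is a distribution $\mu$ on $D$ such that $\E_{S\sim\mu}\,g(S)>g(A)$ for all $g\in V$.
\end{definition}

Let $P(V)$ be the set of actions that maximize some function in the convex hull $\conv V$. No action in $P(V)$ is dominated on $V$. If $V$ is finite, every other action is dominated (Fact~\ref{fact:pearce}).

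A \emph{confidence rule} maps the history before round $t$ to a nonempty set $V_t\subseteq\cF$. Its failure probability is $\xi=\PP(f\notin V_t\text{ for some }t\le T)$. One example is $V_t=\cF$. Others are sets built from confidence intervals or likelihood ratios and, for noiseless rewards, the set of all functions in $\cF$ that agree with the data. A learner is \emph{undominated} if $A_t$ is never dominated on $V_t$. By \emph{UCB} we mean any learner that maximizes $g(A)$ jointly over $g\in V_t$ and $A\in D$. By \emph{TS} we mean any learner that plays a maximizer of a posterior sample from $\cF$; for TS, take $V_t$ to be the support of the posterior. Both are undominated.

Fix a type of constraint. A ratio $\alpha$ is \emph{attainable} if there is a constant $\epsilon>0$ and a polynomial with the following property. For every constraint of that type, every class $\cF$ of monotone submodular functions, every confidence rule and every $T$, some undominated learner has $\E[\mathcal R_T]\le\mathrm{poly}(n)\,T^{1-\epsilon}+T\xi$ for all $f\in\cF$. The \emph{threshold} is the supremum of the attainable ratios. We count rounds and do not restrict computation.

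\section{Informativeness of Undominated Actions}\label{sec:info}

The following condition says that, under any belief, the undominated actions either earn a fraction $\alpha$ of the optimum or have uncertain rewards.

\begin{definition}[$(\alpha,\delta)$-informative class]\label{def:info}
Let $\cG$ be a convex class of functions with values in $[0,1]$ on $D$. We call $\cG$ \emph{$(\alpha,\delta)$-informative} if, for every random function $\phi$ with finite support $U\subseteq\cG$, there is a distribution $p$ on $P(U)$ such that
\[
\alpha\,\E\phi^*-\E_{A\sim p}\,g(A)\le\delta\sqrt{\E_{A\sim p}\,\sigma^2(A)},
\qquad\text{where } g=\E\phi \text{ and } \sigma^2(A)=\Var\phi(A).
\]
\end{definition}

For an event $E$ of positive probability, put $g_E=\E[\phi\mid E]$. This function lies in $\conv U$, so its maximizers lie in $P(U)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cond}
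|g_E(A)-g(A)|\le\sigma(A)/\sqrt{\PP(E)}.
\end{equation}

As an example, every convex class is $(1,\sqrt{|D|})$-informative. Let $E_A$ be the event that $A$ is the first maximizer of $\phi$ in a fixed order, and let $p(A)=\PP(E_A)$. By \eqref{eq:cond}, the left side in Definition~\ref{def:info} is at most $\sum_A\sqrt{p(A)}\,\sigma(A)\le\sqrt{|D|\,\E_p\sigma^2(A)}$. This is the usual analysis of TS. Our task is to make $\delta$ polynomial in $n$ by lowering $\alpha$.

\section{U-EXO Algorithm: From Informativeness to Regret}\label{sec:alg}

Algorithm~\ref{alg:uexo}, \emph{Undominated Exploration by Optimization} (U-EXO), keeps a strictly positive distribution $\omega$ on $D$ as its guess of the optimal action. In each round it chooses a distribution $p$ of plays together with an update rule $Q$. The rule assigns to each action $A$ and bit $y$ a new distribution $Q_{A,y}$ on $D$ with $Q_{A,y}\ge\omega/2$.

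Let $z(g)$ be the first maximizer of $g$ in a fixed order of $D$. For a parameter $\theta>0$, define
\[
\Lambda_g(p,Q;\omega)=\sum_Ap(A)\left[\alpha g^*-g(A)-\theta\,\E_{y\sim\mathrm{Ber}(g(A))}\log\frac{Q_{A,y}(z(g))}{\omega(z(g))}\right].
\]
This is the regret of one round under $g$, minus a credit for moving weight to the optimum of $g$.

\begin{algorithm}[t]
\caption{Undominated Exploration by Optimization}\label{alg:uexo}
\begin{algorithmic}
\STATE {\bfseries Input:} horizon $T$, parameters $\alpha\in(0,1]$ and $\delta>0$, a confidence rule
\STATE $\theta\gets\frac\delta2\sqrt{T/\log|D|}$; \ $\omega_1\gets$ the uniform distribution on $D$
\FOR{$t=1,\dots,T$}
\STATE Obtain $V_t$ from the confidence rule
\STATE Find $p$ on $P(V_t)$ and $Q$ with $\Lambda_g(p,Q;\omega_t)\le\delta^2/(4\theta)$ for all $g\in V_t$
\STATE Play $A_t\sim p$, and draw a bit $Y_t$ whose mean is the observed reward
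\STATE $\omega_{t+1}\gets Q_{A_t,Y_t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\cF$ be contained in an $(\alpha,\delta)$-informative class. For every confidence rule, U-EXO is well defined and undominated, and for every $f\in\cF$,
\[
\E[\mathcal R_T]\le\delta\sqrt{T\log|D|}+T\xi .
\]
\end{theorem}

Appendix~\ref{app:regret} gives the proof, which has three steps. First, against any fixed prior on $V_t$, informativeness and a Bayesian update make the average of $\Lambda_g$ small. Second, the minimax theorem gives one pair $(p,Q)$ that works for all $g\in V_t$. Third, the credits telescope to at most $\theta\log|D|$.

\begin{remark}
The bound does not depend on the size of $\cF$ or on how fast $V_t$ shrinks. If $V_t$ is convex, each action played is exactly optimal for a member of $V_t$. We make no claim of computational efficiency.
\end{remark}

\section{Application on Submodular Maximization}\label{sec:app}

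\subsection{Background and Definitions}

Write $h(X\mid S)=h(S\cup X)-h(S)$. A function $h:2^\Omega\to\mathbb R$ is \emph{monotone submodular} if $h(e\mid S)\ge h(e\mid S')\ge0$ whenever $S\subseteq S'$ and $e\notin S'$. We always assume $h(\emptyset)=0$. Let $\cM$ be the convex class of all such functions that are at most $1$ on $D$.

A cardinality constraint has $D=\{A:|A|\le k\}$. Under a matroid constraint, $D$ consists of the independent sets of a matroid of rank $k$. In both cases we assume $2\le k\le n$. A knapsack constraint has $D=\{A:c(A)\le B\}$, where $c(A)=\sum_{e\in A}c(e)$ and the costs are known and positive.

\subsection{Submodular Rewards -- Informativeness}

\begin{theorem}\label{thm:matroid}
The class $\cM$ is $(\frac12,\frac12\sqrt{nk})$-informative under a cardinality constraint and $(\frac12,\frac12k\sqrt n)$-informative under a matroid constraint.
\end{theorem}

\begin{theorem}\label{thm:knapsack}
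For every $\eta\in(0,\frac14)$, the class $\cM$ is $(\frac14-\eta,\,n^{\mathcal O(1/\eta)})$-informative under a knapsack constraint.
\end{theorem}

Theorem~\ref{thm:matroid} is proved in Appendix~\ref{app:matroid} by swapping single arms into a maximizer of the mean $g$. That argument fails for knapsacks: the maximizer may be one expensive arm, and then every swap discards all of its value. We now prove Theorem~\ref{thm:knapsack}.

Small exchanges are possible between two sets that divide the budget in a similar way. The next lemma shows that polynomially many ways of dividing it suffice. Fix an integer $q\ge2$. A \emph{bundle} is a set of the form $X\cup\{e:c(e)\le x\}$ with $|X|\le2q$ and $x\ge0$. There are at most $(n+1)^{2q+1}$ bundles. A \emph{template} is a list $w=(w_1,\dots,w_r)$ of nonnegative numbers with $1\le r\le n$.

\begin{lemma}[Templates]\label{lem:template}
There is a family of $n^{\mathcal O(q)}$ templates, depending only on the costs, with the following property. For every $u\in\cM$ and $A\in D$, there are a template $w$ in the family, disjoint sets $A_1,\dots,A_r\subseteq A$, and bundles $O_1,\dots,O_r$ such that
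\[
c(O_j)\le w_j\le c(A_j)\ \text{ for all } j,\qquad u(O_1\cup\dots\cup O_r)\ge(1-2/q)\,u(A).
\]
\end{lemma}

The proof is in Appendix~\ref{app:template}. Let $N=n^{\mathcal O(q)}$ be the number of pairs consisting of a template in the family and a bundle. Take $\phi$, $U$ and $g$ as in Definition~\ref{def:info}, and set
\[
\bar v=\E\phi^*,\qquad\bar\sigma=\max_{A\in P(U)}\sigma(A),\qquad H(\lambda)=\E\big[(\lambda\phi+(1-\lambda)g)^*\big].
\]
The function $H$ is convex and piecewise linear, with $H(0)=g^*$ and $H(1)=\bar v$. It cannot grow quickly unless some action in $P(U)$ has an uncertain reward.

\begin{lemma}[Differential inequality]\label{lem:ode}
At every $\lambda\in(0,1)$ where $H$ is differentiable,
\[
(1-\lambda)H'(\lambda)-H(\lambda)\le2n\sqrt N\,\bar\sigma+2\bar v/q .
\]
\end{lemma}

\begin{proof}
For $u\in U$, let $h_u=\lambda u+(1-\lambda)g$ and fix a maximizer $A^u$ of $h_u$. Put $a=\E\,\phi(A^\phi)$ and $b=\E\,g(A^\phi)$. The line $\lambda'\mapsto\lambda'a+(1-\lambda')b$ lies below $H$ and touches it at $\lambda$. Hence $H'(\lambda)=a-b$.

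For any event $E$ of positive probability, the maximizers of $\lambda u+(1-\lambda)g_E$ lie in $P(U)$. Applying \eqref{eq:cond} at such a maximizer gives
\begin{equation}\label{eq:maxcond}
(\lambda u+(1-\lambda)g_E)^*\le h_u^*+\bar\sigma/\sqrt{\PP(E)} .
\end{equation}
This bounds the value of every feasible action, although $\bar\sigma$ involves only undominated ones.

Apply Lemma~\ref{lem:template} to each pair $(u,A^u)$, obtaining $w^u$, $A^u_j$ and $O^u_j$. Let $W=w^\phi$, and let $r$ be its length. Draw a second function $\phi'$ from the conditional law of $\phi$ given $W$, independently of $\phi$ given $W$. Then $\phi'$ has the same law as $\phi$. Define
\[
A=A^{\phi'},\qquad O=\bigcup_{j\le r}O^\phi_j,\qquad S_j=(A\setminus A^{\phi'}_j)\cup O^\phi_j,\qquad h=\lambda\phi'+(1-\lambda)\phi .
\]
Each $S_j$ is feasible, since $c(O^\phi_j)\le W_j\le c(A^{\phi'}_j)$. The exchange inequality (Fact~\ref{fact:exchange}) and monotonicity give
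\[
\sum_{j\le r}\big(h(S_j)-h(A)\big)\ge h(O\mid A)-h(A)\ge(1-\lambda)\big(\phi(O)-\phi(A)\big)-h(A).
\]
Let $X=\phi(A)-g(A)$, so that $h(A)=h_{\phi'}^*+(1-\lambda)X$. Substituting,
\begin{equation}\label{eq:exch}
\sum_{j\le r}\big(h(S_j)-h^*_{\phi'}\big)\ge(1-\lambda)\big(\phi(O)-g(A)\big)-h^*_{\phi'}+(r-2)(1-\lambda)X .
\end{equation}
We bound the expectation of each side.

\textbf{Left side.} Fix $j$. Condition on $\phi'=u$, where $w=w^u$ has length at least $j$, and on $O^\phi_j=G$. Then $S_j$ is a fixed feasible set, and $\phi$ has its law conditioned on the event $E_{w,G}=\{w^\phi=w,\ O^\phi_j=G\}$. By \eqref{eq:maxcond}, the conditional mean of $h(S_j)-h^*_{\phi'}$ is at most $\bar\sigma/\sqrt{\PP(E_{w,G})}$. The events $E_{w,G}$ are disjoint, so the $j$th term has mean at most
\[
\bar\sigma\sum_{w,G}\sqrt{\PP(E_{w,G})}\le\bar\sigma\sqrt N .
\]
The left side of \eqref{eq:exch} therefore has mean at most $n\sqrt N\bar\sigma$.

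\textbf{Right side.} We have $\E\,\phi(O)\ge(1-2/q)a\ge a-2\bar v/q$, $\E\,g(A)=b$ and $\E\,h^*_{\phi'}=H(\lambda)$. Since $A^u\in P(U)$, inequality \eqref{eq:cond} gives $|\E[X\mid\phi'=u]|\le\bar\sigma/\sqrt{\PP(W=w^u)}$. The length $r$ is determined by $\phi'$, and $|r-2|\le n$. So the last term has mean at least $-n\bar\sigma\sum_w\sqrt{\PP(W=w)}\ge-n\sqrt N\bar\sigma$.

Together these bounds give $(1-\lambda)(a-b)-H(\lambda)\le2n\sqrt N\bar\sigma+2\bar v/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:knapsack}]
Take $q=\lceil2/\eta\rceil$. The left side in Lemma~\ref{lem:ode} is the derivative of $(1-\lambda)H(\lambda)$. Integrate over $[0,\frac12]$, and use $H(0)=g^*$ and $H(\frac12)\ge\bar v/2$. This gives
\[
\bar v/4-g^*\le n\sqrt N\,\bar\sigma+\bar v/q .
\]

\textbf{Case 1:} $n\sqrt N\bar\sigma\le\bar v/q$. Let $p$ be the point mass at a maximizer of $g$. Then $(\frac14-\eta)\bar v-\E_p\,g(A)\le0$.

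\textbf{Case 2:} $n\sqrt N\bar\sigma>\bar v/q$. Let $p$ be the point mass at an action $A\in P(U)$ with $\sigma(A)=\bar\sigma$. Then $(\frac14-\eta)\bar v-g(A)\le\bar v\le qn\sqrt N\,\sigma(A)$.

In both cases Definition~\ref{def:info} holds with $\delta=qn\sqrt N=n^{\mathcal O(1/\eta)}$.
\end{proof}

\subsection{Undominated CMAB Algorithms for Submodular Maximization}

We now apply Theorem~\ref{thm:main}, using $\log|D|\le k\log(en/k)$ for matroids and $\log|D|\le n$ for knapsacks. Both corollaries hold for every $\cF\subseteq\cM$ and every confidence rule.

\begin{corollary}\label{cor:card}
Under a cardinality constraint, U-EXO is undominated and has expected $\frac12$-regret at most $\frac12k\sqrt{nT\log(en/k)}+T\xi$. Under a matroid constraint, the bound is $\frac12k^{3/2}\sqrt{nT\log(en/k)}+T\xi$.
\end{corollary}

\begin{corollary}\label{cor:knap}
Under a knapsack constraint, U-EXO is undominated and has expected $(\frac14-\eta)$-regret at most $n^{\mathcal O(1/\eta)}\sqrt T+T\xi$.
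\end{corollary}

\section{Lower Bounds}\label{sec:lower}

An action dominated on $\cF$ is dominated on every $V_t$. It therefore suffices to treat learners that avoid actions dominated on $\cF$, and we even allow them some exceptions. Rewards in this section are Bernoulli. All proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lbknap}
For every $\eta>0$ there is $\epsilon>0$ such that, for infinitely many $n$, there are a knapsack constraint on $n$ arms and a finite class $\cF\subseteq\cM$ with the following property. Let $T\le2^{n^\epsilon}$ and $\nu\le n^\epsilon$. If a learner makes at most $\nu$ plays that are dominated on $\cF$, then for some $f\in\cF$,
\[
\E\sum_{t=1}^Tf(A_t)\le\Big(\frac14+\eta\Big)Tf^*+\nu,\qquad f^*\ge\frac15 .
\]
For $\nu=0$ this also holds with noiseless rewards.
\end{theorem}

\begin{theorem}[Variant of \citealp{pedramfar26}]\label{thm:lbcard}
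The statement of Theorem~\ref{thm:lbknap} holds for cardinality constraints with $\frac12$ in place of $\frac14$.
\end{theorem}

\begin{theorem}\label{thm:ucb}
Let $d\ge1$ be an integer, let $k>72d$ be a prime power, and let $n=k^2$. Under the cardinality constraint $k$ there is a finite class $\cF\subseteq\cM$, with $f^*=1$ for all $f\in\cF$, that has the following property. Suppose a learner always plays a maximizer of some member of $\cF$, as UCB and TS do. Then for $f$ uniform on $\cF$ and $T\le n^{d/2}$,
\[
\E\sum_{t=1}^Tf(A_t)\le\frac{33d}{\sqrt n}\,T .
\]
This also holds with noiseless rewards.
\end{theorem}

The instance for Theorem~\ref{thm:lbknap} makes Lemma~\ref{lem:ode} nearly tight on $[0,\frac12]$. Before scaling, one arm uses the whole budget and has value about $1$. There are also $L$ layers of successively cheaper arms. Layer $\ell$ contains many candidate sets. One of them is worth about $a_\ell$, and the others are worth about $b_\ell<1$. We choose the lines $\lambda a_\ell+(1-\lambda)b_\ell$ to follow the curve $1/(1-\lambda)$ up to $\lambda=\frac12$, which makes $a_L$ close to $4$. The main step is to show that every mixture of the hypotheses is maximized only by the expensive arm or by an exact candidate set. An undominated learner can then do no better than try candidates one at a time.

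Combining the first two theorems with Corollaries~\ref{cor:card} and~\ref{cor:knap} answers our question.

\begin{corollary}
The threshold for undominated learners is $\frac12$ under cardinality and matroid constraints, and $\frac14$ under knapsack constraints.
\end{corollary}

\begin{remark}
In the knapsack instance, the budget is at most $\sqrt n$ times the smallest cost. The $(1-1/e)$-regret bound of \citet{nie23} is therefore polynomial in $n$ on that instance.
\end{remark}

\begin{remark}
The proofs bound the reward on average over the uniform prior on $\cF$. A Bayesian incentive-compatible learner recommends $A$ only if $A$ maximizes $\E[f\mid A_t=A]$, which lies in $\conv\cF$. The limits $\frac12$ and $\frac14$ thus apply to all such learners.
\end{remark}

\section{Conclusions}\label{sec:concl}

A learner that never knowingly plays a suboptimal action can still earn a constant fraction of the optimal submodular reward, although UCB and TS need not. The best fraction is $1/2$ for cardinality and matroid constraints and $1/4$ for knapsack constraints. These thresholds are worst cases over the known class $\cF$, and particular classes may allow more. We have not determined the knapsack threshold for the class of all strictly increasing submodular functions. We also leave open whether the ratio $1/4$ itself is attainable, and whether U-EXO has an efficient version for natural confidence rules.

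\begin{thebibliography}{99}\small
\bibitem[Balcan and Harvey(2011)]{balcan11} M.-F. Balcan and N. Harvey. Learning submodular functions. \emph{STOC}, 2011.
\bibitem[Brualdi(1969)]{brualdi69} R. Brualdi. Comments on bases in dependence structures. \emph{Bull. Austral. Math. Soc.}, 1, 1969.
\bibitem[Chekuri and Khanna(2005)]{chekuri05} C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. \emph{SIAM J. Comput.}, 35, 2005.
\bibitem[Fernandez de la Vega and Lueker(1981)]{vega81} W. Fernandez de la Vega and G. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. \emph{Combinatorica}, 1, 1981.
\bibitem[Fisher et~al.(1978)]{fnw78} M. Fisher, G. Nemhauser, and L. Wolsey. An analysis of approximations for maximizing submodular set functions II. \emph{Math. Programming Study}, 8, 1978.
\bibitem[Foster and Rakhlin(2021)]{foster21} D. Foster and A. Rakhlin. On submodular contextual bandits. arXiv:2112.02165.
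\bibitem[Lattimore and Gy\"orgy(2021)]{lattimore21} T. Lattimore and A. Gy\"orgy. Mirror descent and the information ratio. \emph{COLT}, 2021.
\bibitem[Lattimore and Szepesv\'ari(2017)]{lattimore17} T. Lattimore and C. Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}, 2017.
\bibitem[Mansour et~al.(2015)]{mansour15} Y. Mansour, A. Slivkins, and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. arXiv:1502.04147.
\bibitem[Nemhauser and Wolsey(1978)]{nw78} G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.}, 3, 1978.
\bibitem[Nie et~al.(2023)]{nie23} G. Nie, Y. Nadew, Y. Zhu, V. Aggarwal, and C. Quinn. A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. arXiv:2301.13326.
\bibitem[Nikolaou and Terzi(2026)]{nikolaou26} I. Nikolaou and E. Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808.
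\bibitem[Nisan and Wigderson(1994)]{nisan94} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{J. Comput. Syst. Sci.}, 49, 1994.
\bibitem[Pearce(1984)]{pearce84} D. Pearce. Rationalizable strategic behavior and the problem of perfection. \emph{Econometrica}, 52, 1984.
\bibitem[Pedramfar and Aggarwal(2026)]{pedramfar26} M. Pedramfar and V. Aggarwal. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.
\bibitem[Quinn and Aggarwal(2026)]{quinn26} C. Quinn and V. Aggarwal. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.
\bibitem[Russo and Van Roy(2016)]{russo16} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 17, 2016.
\bibitem[Russo and Van Roy(2018)]{russo18} D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. \emph{Oper. Res.}, 66, 2018.
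\bibitem[Sellke(2023)]{sellke23} M. Sellke. Incentivizing exploration with linear contexts and combinatorial actions. arXiv:2306.01990.
\bibitem[Tajdini et~al.(2024)]{tajdini24} A. Tajdini, L. Jain, and K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. \emph{NeurIPS}, 2024.
\bibitem[Wan and Zhang(2026)]{wan26} Z. Wan and Z. Zhang. Bandit submodular maximization under matroid constraints: Learning compressed exchange policy. arXiv:2608.24627.
\bibitem[Xu and Zeevi(2023)]{xu23} Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. \emph{ICML}, 2023.
\end{thebibliography}

\appendix

\section{Proof for Regret of U-EXO}\label{app:regret}

\subsection{Existence of the Pair $(p,Q)$}

Fix a nonempty $V\subseteq\cF$ and a strictly positive $\omega$. First let $\psi$ be a random function with finite support in $V$. Put $Z=z(\psi)$ and $\phi=\E[\psi\mid Z]$. Then $\phi$ takes values in $\conv V$ and has the same mean $g$ as $\psi$. Moreover $\E\phi^*\ge\E\,\phi(Z)=\E\psi^*$. Let $p$ be the distribution that Definition~\ref{def:info} provides for $\phi$. It is supported on $P(V)$.

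For each action $A$, let $Y\sim\mathrm{Ber}(\psi(A))$, and let $\pi_{A,y}$ be the law of $Z$ given $Y=y$ (arbitrary if $y$ has probability zero). Set $Q_{A,y}=(\omega+\pi_{A,y})/2$. Since $Q_{A,y}\ge\sqrt{\omega\,\pi_{A,y}}$ pointwise,
\[
\E\log\frac{Q_{A,Y}(Z)}{\omega(Z)}\ge\frac12\,\E\log\frac{\pi_{A,Y}(Z)}{\omega(Z)}
=\frac12\Big(I(Z;Y)+\mathrm{KL}(\mathrm{law}(Z)\,\|\,\omega)\Big)\ge\sigma^2(A).
\]
The last step uses $I(Z;Y)=\E\,\mathrm{KL}(\mathrm{Ber}(\phi(A))\,\|\,\mathrm{Ber}(g(A)))$ and Pinsker's inequality. With $s=\E_p\,\sigma^2(A)$, we obtain
\begin{equation}\label{eq:bayes}
\E\,\Lambda_\psi(p,Q;\omega)\le\delta\sqrt s-\theta s\le\delta^2/(4\theta).
\end{equation}

Now use the variables $p(A)$ and $M_{A,y}(z)=p(A)Q_{A,y}(z)$, which range over a compact polytope. In these variables each $\Lambda_g$ is convex, because $p\log(p/M)$ is jointly convex. It is also continuous, because $Q_{A,y}(z)\in[\omega(z)/2,1]$ keeps the logarithms bounded. For a finite $V'\subseteq V$, the minimax theorem and \eqref{eq:bayes} give a point at which $\Lambda_g\le\delta^2/(4\theta)$ for all $g\in V'$. The closed sets $\{\Lambda_g\le\delta^2/(4\theta)\}$, $g\in V$, thus have the finite intersection property. By compactness they have a common point.

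Hence U-EXO is well defined. It is undominated because $A_t\in P(V_t)$.

\subsection{Final Regret}

Let $\tau\le T$ be the number of rounds before the first $t$ with $f\notin V_t$, with $\tau=T$ if there is none. The event $\{t\le\tau\}$ is determined before round $t$. Given the past and $A_t$, the bit $Y_t$ has law $\mathrm{Ber}(f(A_t))$. So on $\{t\le\tau\}$, the bound on $\Lambda_f$ reads
\[
\E[\alpha f^*-f(A_t)\mid\text{past}]\le\frac{\delta^2}{4\theta}+\theta\,\E\Big[\log\frac{\omega_{t+1}(z(f))}{\omega_t(z(f))}\,\Big|\,\text{past}\Big].
\]
Summed over $t\le\tau$, the logarithms telescope to at most $\log|D|$. The remaining rounds contribute at most $T\xi$ in expectation. Therefore
\[
\E[\mathcal R_T]\le\frac{T\delta^2}{4\theta}+\theta\log|D|+T\xi=\delta\sqrt{T\log|D|}+T\xi,
\]
which proves Theorem~\ref{thm:main}.

\section{Basic Facts}

\begin{fact}[\citealp{pearce84}]\label{fact:pearce}
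No action in $P(V)$ is dominated on $V$. If $V$ is finite, every action outside $P(V)$ is dominated on $V$.
\end{fact}
\begin{proof}
A lottery that is strictly better than $A$ on $V$ is strictly better on $\conv V$. Conversely, if $V$ is finite and $A\notin P(V)$, the matrix game with payoff $g(S)-g(A)$ has positive value. An optimal mixed strategy over $S$ then dominates $A$.
\end{proof}

\begin{fact}[Exchange inequality; cf.\ \citealp{fnw78}]\label{fact:exchange}
Let $h$ be monotone submodular, let $A_1,\dots,A_r$ be disjoint subsets of $A$, and let $O=O_1\cup\dots\cup O_r$. Then
\[
\sum_j\big[h((A\setminus A_j)\cup O_j)-h(A)\big]\ge h(O\mid A)-h(A)\ge h(O)-2h(A).
\]
\end{fact}
\begin{proof}
The $j$th term equals $h(O_j\mid A\setminus A_j)-h(A_j\mid A\setminus A_j)$. The first parts sum to at least $\sum_jh(O_j\mid A)\ge h(O\mid A)$. The subtracted parts sum to at most $\sum_jh(A_j\mid A_1\cup\dots\cup A_{j-1})\le h(A)$.
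\end{proof}

\begin{fact}\label{fact:product}
If $y$ and $y'$ are monotone submodular with values in $[0,1]$, then so is $1-(1-y)(1-y')$.
\end{fact}
\begin{proof}
The gain of $e$ at $S$ is $(1-y(S\cup e))\,y'(e\mid S)+(1-y'(S))\,y(e\mid S)$. Each factor is nonnegative and nonincreasing in $S$.
\end{proof}

\section{Proofs for Informativeness of Submodular Rewards}

\subsection{Cardinality and Matroid Constraints}\label{app:matroid}

We prove Theorem~\ref{thm:matroid}. By monotonicity, $g$ has a maximizer $S$ that is a base. Likewise, for each value of $\phi$ fix an optimal base $O$. A \emph{move} is a distribution $\mu$ on $D$, and we write $h(\mu)$ for the mean of $h$ under $\mu$. We give a list of at most $M$ moves, depending only on $S$, and assign $k$ distinct moves to each base $O$ so that
\begin{equation}\label{eq:moves}
\sum_{\mu\text{ assigned to }O}\big(\phi(\mu)-\phi(S)\big)\ge\phi(O)-2\phi(S).
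\end{equation}

\emph{Cardinality.} The move of an arm $e$ deletes a uniformly random element of $S$ and inserts $e$. Thus $M=n$. Assign to $O$ the moves of its elements. Averaging Fact~\ref{fact:exchange} over a uniformly random bijection $O\to S$ gives \eqref{eq:moves}.

\emph{Matroid.} The moves are indexed by the pairs $(e,e')\in\Omega\times S$ for which $(S\setminus e')\cup e$ is feasible, and each is the point mass at that set. Thus $M=nk$. For any two bases $O$ and $S$ there is a bijection $\pi:O\to S$ such that every $(S\setminus\pi(e))\cup e$ is a base \citep{brualdi69}. Assign to $O$ the moves $(e,\pi(e))$. Fact~\ref{fact:exchange} gives \eqref{eq:moves}.

Let $x_\mu$ be the probability that $\mu$ is assigned to the optimal base of $\phi$, so $\sum_\mu x_\mu=k$. When $x_\mu>0$, let $g_\mu$ be the mean of $\phi$ given this event, and let $A_\mu\in P(U)$ maximize $g_\mu$. Let $p$ choose $A_\mu$ with probability $x_\mu/k$, and put $\Delta=\sum_\mu x_\mu(g_\mu(A_\mu)-g(A_\mu))$. Take expectations in \eqref{eq:moves} and use $g_\mu(\mu)\le g_\mu(A_\mu)$. This gives
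\[
\E\phi^*\le\sum_\mu x_\mu g_\mu(A_\mu)-(k-2)g^*=\Delta+k\,\E_p\,g(A)-(k-2)g^*\le\Delta+2\,\E_p\,g(A).
\]
By \eqref{eq:cond} and Cauchy--Schwarz, $\Delta\le\sum_\mu\sqrt{x_\mu}\,\sigma(A_\mu)\le\sqrt{Mk\,\E_p\sigma^2(A)}$. So Definition~\ref{def:info} holds with $\alpha=\frac12$ and $\delta=\frac12\sqrt{Mk}$. \qed

\subsection{Templates}\label{app:template}

We prove Lemma~\ref{lem:template}. If $|A|\le2q$, take $w=(c(A))$ and $A_1=O_1=A$. This uses at most $(n+1)^{2q}$ templates. From now on $|A|>2q$, so $q<n$.

List $A$ as $e_1,e_2,\dots$ by nonincreasing cost, and give $e_i$ the weight $u(e_i\mid\{e_1,\dots,e_{i-1}\})$. The total weight is $u(A)$. By submodularity, the value of any subset of $A$ is at least its weight.

\paragraph{Blocks.}
Choose $i\le q$ so that the \emph{leaders} $e_i,e_{i+q},e_{i+2q},\dots$ have total weight at most $u(A)/q$. Cut the list just before each leader other than $e_i$. This gives blocks $G_0,G_1,\dots$, where $|G_0|<2q$ and each later block has at most $q$ elements and starts with its leader.

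Put $x=c(e_i)/n$. The set
\[
G_0'=(G_0\setminus e_i)\cup\{e\in\Omega:c(e)\le x\}
\]
is a bundle of cost at most $c(G_0)$. It contains every later block whose leader costs at most $x$.

Let $G_1,\dots,G_p$ be the other later blocks. Their costs are nonincreasing and lie in $(x,qnx]$. The \emph{level} of $G_j$ is the largest integer $t$ with $x(1+1/q)^t\le c(G_j)$. There are $\mathcal O(q\log n)$ possible levels. Let $G_j'$ be $G_j$ without its leader. If $G_j$ has level $t$, then
\begin{equation}\label{eq:level}
c(G_j')\le(1-1/q)\,c(G_j)\le x(1+1/q)^t\le c(G_j).
\end{equation}

\paragraph{Rounding the counts.}
Let $K(t)$ be the number of blocks among $G_1,\dots,G_p$ of level at least $t$. These blocks form a prefix. Round $K(t)$ down to the nearest element $\tilde K(t)$ of $\{0\}\cup\{\lceil(1+1/q)^s\rceil:s=0,1,\dots\}$. The integer $\tilde K(t)$ is at least $K(t)/(1+1/q)$, and hence at least $K(t)-\lfloor K(t)/q\rfloor$.

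Choose a residue class modulo $q$ of the indices $1,\dots,p$ whose blocks have total weight at most $u(A)/q$. Call the blocks outside this class \emph{retained}. For every $t$, at most $K(t)-\lfloor K(t)/q\rfloor\le\tilde K(t)$ retained blocks have level at least $t$.

\paragraph{The template.}
Let $w_1=c(G_0)$, $A_1=G_0$ and $O_1=G_0'$. Let $w_2\ge w_3\ge\cdots$ be numbers of the form $x(1+1/q)^t$ with $t\ge0$, such that exactly $\tilde K(t)$ of them have exponent at least $t$, for every $t$. For $1\le j\le\tilde K(0)$, let $A_{j+1}=G_j$. Let $O_{j+1}$ be the $j$th retained block without its leader, or $\emptyset$ if there is no such block.

By \eqref{eq:level}, the bound $\tilde K\le K$ gives $w_{j+1}\le c(A_{j+1})$, and the bound on retained blocks gives $c(O_{j+1})\le w_{j+1}$. The bundles cover all of $A$ except the leaders and the blocks in the chosen residue class. Their union thus has value at least $(1-2/q)u(A)$.

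The template is determined by $G_0$, $e_i$ and $\tilde K$. The function $\tilde K$ is a monotone map between two ordered sets of size $\mathcal O(q\log n)$, so it has $2^{\mathcal O(q\log n)}$ possibilities. The total number of templates is $n^{\mathcal O(q)}$. \qed

\section{Proofs for Lower Bounds}\label{app:lower}

\subsection{Two Lemmas}

\begin{lemma}[Hidden index]\label{lem:needle}
Let $f_J$ be a random member of a finite class, let $\mathcal P\subseteq D$, and let $f_\circ:\mathcal P\to[0,v]$. Suppose $\PP(f_J(A)\ne f_\circ(A))\le\chi$ for every $A\in\mathcal P$. If rewards are Bernoulli and a learner makes at most $\nu$ plays outside $\mathcal P$, then
\[
\E\sum_{t=1}^Tf_J(A_t)\le\nu+T(v+2^\nu T\chi).
\]
For $\nu=0$ this also holds with noiseless rewards.
\end{lemma}

\begin{proof}
Call a play $A\in\mathcal P$ a \emph{hit} if $f_J(A)\ne f_\circ(A)$. Generate the reward of round $t$ as $\mathbf 1\{U_t\le f_J(A_t)\}$ with independent uniform $U_t$. Fix the $U_t$ and the learner's randomness.

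For each $y\in\{0,1\}^\nu$, simulate the learner with $f_\circ$ in place of $f_J$ on $\mathcal P$, answering the plays outside $\mathcal P$ with successive bits of $y$. Stop if the bits run out. These simulations play at most $2^\nu T$ actions in total, and they do not depend on $J$. The real run agrees with one of them up to its first hit. A hit therefore occurs with probability at most $2^\nu T\chi$. Without a hit, $\sum_tf_J(A_t)\le\nu+Tv$. For noiseless rewards and $\nu=0$, use one simulation with answers $f_\circ(A_t)$.
\end{proof}

The second lemma lets us adjust values on nearly disjoint sets. We use it to make all wrong candidates in a layer have exactly the same value.

\begin{lemma}[Correction]\label{lem:correct}
Suppose all costs are at most $1$. Let $\cC$ be a family of sets of cost $1$ whose pairwise intersections cost at most $\gamma<1/72$. Let $d_C\in[0,1/32]$ for $C\in\cC$. Then there is a monotone submodular $R$ with values in $[0,1]$ such that $R(C)=1-d_C$ for all $C\in\cC$, and $R(X\mid S)\le c(X)$ for all $X$ and $S$.
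\end{lemma}

\begin{proof}
The function
\[
R_0(S)=c(S)-\sum_{C\in\cC}d_C\,\big(2c(S\cap C)-1\big)_+
\]
is submodular, since each subtracted term is a convex function of a nonnegative additive one. A set that meets nine members of $\cC$ in cost at least $\frac12$ each has cost at least $\frac92-36\gamma>4$. So at most eight terms of the sum are nonzero when $c(S)\le4$. Consequently $R_0(e\mid S)\ge c(e)/2$ whenever $e\notin S$ and $c(S\cup e)\le4$.

Define $R(S)=\min\{1,R_0(S)\}$ if $c(S)\le4$, and $R(S)=1$ otherwise. Then $R$ is monotone, and $R(S)=1$ whenever $c(S)\ge2$. For submodularity it suffices to check
\[
R(S\cup e)+R(S\cup e')\ge R(S)+R(S\cup\{e,e'\}).
\]
If $c(S)\ge2$, all four terms equal $1$. Otherwise $c(S\cup\{e,e'\})\le4$. On subsets of this set, $R$ is the minimum of a constant and a monotone submodular function, and so it is submodular.

Finally, $R(C)=1-d_C$ because $\gamma<\frac12$, and $R(X\mid S)\le R(X)\le c(X)$.
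\end{proof}

\subsection{Proof of Theorem~\ref{thm:lbknap}}

\paragraph{Values.}
Fix an integer $L\ge2$, and put $\rho=2-\frac1{2L}$ and $\lambda_\ell=\frac{\ell}{2L}$. Let $h_0\equiv1$. For $\ell=1,\dots,L$, put $H_\ell=h_{\ell-1}(\lambda_\ell)$, and let $h_\ell$ be the affine function with
\[
h_\ell(\lambda_\ell)=H_\ell,\qquad h_\ell(1)=\rho H_\ell .
\]
Write $h_\ell(\lambda)=\lambda a_\ell+(1-\lambda)b_\ell$. Then $H_1=1$ and $H_{\ell+1}=H_\ell\big(1+\frac{\rho-1}{2L-\ell}\big)$. Since $\prod_{\ell=1}^{L-1}\big(1+\frac1{2L-\ell}\big)=\frac{2L}{L+1}$, Bernoulli's inequality gives
\[
\Big(\frac{2L}{L+1}\Big)^{\rho-1}\le H_L\le\frac{2L}{L+1}.
\]
Hence $a_L=\rho H_L$ is less than $4$ and tends to $4$ as $L\to\infty$.

The slopes $(\rho-1)H_\ell/(1-\lambda_\ell)$ are positive and strictly increasing in $\ell$, and consecutive lines cross inside $(0,1)$. Also $b_\ell>0$, because $\lambda_\ell\le\frac12$ and $\rho<2$. Finally $b_1=1-\frac1{2L}$, so $a_1\ge2b_1$. Therefore
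\begin{equation}\label{eq:order}
0<b_L<\dots<b_1<1<a_1<\dots<a_L<4,\qquad a_\ell\ge2b_\ell\quad(\ell\ge1).
\end{equation}

\paragraph{Arms.}
Let $m$ be a large power of two, and put $k_\ell=m^{4^\ell}$. The budget is $1$. There is one arm $e_0$ of cost $1$. For $1\le\ell\le L$ there is a layer $\Omega_\ell=\mathbb F_{k_\ell}\times\mathbb F_{k_\ell}$ of arms of cost $1/k_\ell$.

For $j\in\{0,1\}^m$, let $C_{\ell j}\subseteq\Omega_\ell$ be the graph of the polynomial of degree less than $m$ with coefficient vector $j$. It has cost $1$. Two such sets in layer $\ell$ intersect in cost at most $\gamma_\ell=m/k_\ell$, and $\gamma_\ell\le\gamma:=m^{-3}$. Let $\cC$ consist of $\{e_0\}$ and all the sets $C_{\ell j}$.

\paragraph{Rewards.}
Given $j$ and $S\subseteq\Omega$, put
\[
u_{\ell j}=c(S\cap C_{\ell j}),\qquad z_{\ell j}=\min\{1,\,c((S\cap\Omega_\ell)\setminus C_{\ell j})\}.
\]
Consider the following independent lotteries. The \emph{high} lottery of layer $\ell$ pays $a_\ell$ with probability $u_{\ell j}$. The \emph{low} lottery of layer $\ell$ pays $b_\ell$ with probability $z_{\ell j}$. One more lottery pays $1$ if $e_0\in S$. Otherwise the lotteries pay $0$. Each arm affects exactly one lottery.

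Let $F_j(S)$ be the expected largest payment. By Fact~\ref{fact:product}, the probability that the largest payment exceeds any given $x\ge0$ is monotone submodular in $S$. Integrating over $x$ shows that $F_j$ is monotone submodular. For $S\subseteq\Omega_\ell$,
\begin{equation}\label{eq:layer}
F_j(S)=a_\ell u_{\ell j}+b_\ell z_{\ell j}(1-u_{\ell j}).
\end{equation}
Thus $F_j(C_{\ell j})=a_\ell$, and $|F_j(C_{\ell i})-b_\ell|\le4\gamma$ for $i\ne j$.

Let $\kappa=256\gamma$. Obtain $R_j$ from Lemma~\ref{lem:correct}, with $d_C=(F_j(C)-b_\ell+4\gamma)/\kappa$ for $C=C_{\ell i}$, $i\ne j$, and with $d_C=0$ for the other members of $\cC$. Define
\[
f_j=(F_j+\kappa R_j)/5,\qquad\cF=\{f_j:j\in\{0,1\}^m\}.
\]
For large $m$ we have $\cF\subseteq\cM$, and
\begin{equation}\label{eq:values}
f_j^*\ge\frac{a_L}5,\qquad f_j(\{e_0\})=\frac{1+256\gamma}5,\qquad f_j(C_{\ell i})=\frac{b_\ell+252\gamma}5\quad(i\ne j).
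\end{equation}

\begin{lemma}\label{lem:rigid}
For fixed $L$ and all sufficiently large $m$, $P(\cF)\subseteq\cC$.
\end{lemma}

\begin{proof}
Suppose not. Then for a sequence of $m\to\infty$ there are a distribution $p$ on $\{0,1\}^m$ and a feasible set $S\notin\cC$ that maximizes $f_p=\sum_jp_jf_j$. Define $F_p$ and $R_p$ in the same way. All $o(\cdot)$ terms refer to this sequence and are uniform over indices and arms. Since $S\ne\{e_0\}$ and $S$ is feasible, $e_0\notin S$. Put
\[
\lambda=\max_jp_j,\qquad\bar h=\max_{0\le\ell\le L}h_\ell(\lambda)\in[1,4],\qquad s_\ell=c(S\cap\Omega_\ell),\qquad\bar u_\ell=\sum_jp_ju_{\ell j}.
\]
By feasibility, $z_{\ell j}=s_\ell-u_{\ell j}$.

\textbf{Step 1: a set cannot overlap many candidates substantially.} We claim that for every $\ell\ge1$,
\begin{equation}\label{eq:spread}
\bar u_\ell\le\lambda s_\ell+5\gamma_\ell^{1/3}.
\end{equation}
Let $r=\lceil\gamma_\ell^{-1/3}\rceil$, which is at most $2^m$ for large $m$. By inclusion--exclusion, the $r$ largest numbers $u_{\ell j}$ sum to at most $s_\ell+\binom r2\gamma_\ell\le s_\ell+2\gamma_\ell^{1/3}$. Each of them has weight at most $\lambda$ under $p$. Every other $u_{\ell j}$ is at most their average, which is at most $3\gamma_\ell^{1/3}$. This proves \eqref{eq:spread}.

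\textbf{Step 2: $S$ is close to one candidate.} Comparing $S$ with $\{e_0\}$ and with the candidates of a most likely index gives $F_p(S)\ge\bar h-o(1)$.

Let $\pi_j$ be the probability that at least two lotteries pay, under index $j$ and set $S$. In that event the largest payment is at least $b_L$ below the sum of the payments. So $F_j(S)\le\sum_\ell(a_\ell u_{\ell j}+b_\ell z_{\ell j})-b_L\pi_j$. Averaging over $p$ and rearranging, with sums over $\ell\ge1$,
\[
\bar h-F_p(S)\ge\Big(1-\sum_\ell s_\ell\Big)\bar h+\sum_\ell s_\ell\big(\bar h-h_\ell(\lambda)\big)+\sum_\ell(a_\ell-b_\ell)(\lambda s_\ell-\bar u_\ell)+b_L\sum_jp_j\pi_j .
\]
The left side is at most $o(1)$. The terms involving $\bar u_\ell$ are at least $-o(1)$ by \eqref{eq:spread}, and the other terms are nonnegative. Hence the first term, each of the $2L$ summands over $\ell$, and $\sum_jp_j\pi_j$ are all $o(1)$.

In particular $\sum_\ell s_\ell=1-o(1)$. Some lottery of layer $\ell$ pays with probability at least $s_\ell/2$, so $\pi_j\ge s_\ell s_{\ell'}/4$ for $\ell\ne\ell'$. After passing to a subsequence, one fixed layer $\ell$ therefore has $s_\ell=1-o(1)$. For this layer,
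\[
h_\ell(\lambda)=\bar h-o(1),\qquad\bar u_\ell=\lambda+o(1).
\]
The function $h_\ell-h_{\ell-1}$ is affine, strictly increasing, and zero at $\lambda_\ell$. So $\lambda\ge\lambda_\ell-o(1)$, and $\bar u_\ell$ is bounded away from zero.

Next, $\pi_j\ge u_{\ell j}(s_\ell-u_{\ell j})$ implies $\bar u_\ell\,(s_\ell-\max_ju_{\ell j})=o(1)$. So some index $i$ has $u_{\ell i}=1-o(1)$. Every $j\ne i$ then has $u_{\ell j}\le1-u_{\ell i}+\gamma=o(1)$. Consequently $p_i=\bar u_\ell+o(1)=\lambda+o(1)$.

Put $C=C_{\ell i}$, $K=S\cap C$ and $t=c(C\setminus S)$. Since $S$ is feasible and $S\ne C$,
\[
1/k_\ell\le t=o(1),\qquad c(S\setminus C)\le t .
\]
The remaining steps compare the two ways of completing $K$.

\textbf{Step 3: the gain from completing $K$ to $C$.} Add the arms of $C\setminus K$ one at a time and use \eqref{eq:layer}. Under index $i$, each arm gains $a_\ell$ per unit cost. Under $j\ne i$, each arm gains per unit cost at least $a_\ell-b_\ell\ge b_\ell$ if it lies in $C_{\ell j}$, and at least $b_\ell(1-\gamma)$ otherwise. Thus
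\begin{equation}\label{eq:gainC}
F_p(C)-F_p(K)\ge t\big(p_ia_\ell+(1-p_i)b_\ell-\gamma\big)\ge t\bar h-o(t).
\end{equation}

\textbf{Step 4: the gain from completing $K$ to $S$.} By submodularity, this gain is at most $\sum_{e\in S\setminus C}F_p(e\mid K)$. If the lottery of $e$ under index $j$ has prize $v$, then $F_j(e\mid K)=c(e)\,\E(v-M)_+$, where $M$ is the largest payment of the other lotteries at $K$. At $K$, the high lottery of layer $\ell$ pays with probability $1-t$ under index $i$. The low lottery of layer $\ell$ pays with probability at least $1-t-\gamma$ under every $j\ne i$. Let $\zeta=b_L/(2L)$.

\emph{Case 1: $e$ lies in a layer $\ell'\le\ell$.} Then $v\le a_\ell$. Under index $i$, the gain per unit cost is $o(1)$, because $e\notin C$. Under $j\ne i$ it is at most $a_\ell-b_\ell+o(1)$. This includes the case where $e$ belongs to the low lottery of layer $\ell$, since then $v=b_\ell\le a_\ell-b_\ell$ by \eqref{eq:order}. Using $a_\ell=\rho h_\ell(\lambda_\ell)\le\rho\bar h+o(1)$, we get
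\[
\frac{F_p(e\mid K)}{c(e)}\le(1-\lambda)(a_\ell-b_\ell)+o(1)=a_\ell-h_\ell(\lambda)+o(1)\le(\rho-1)\bar h+o(1)\le\bar h-\zeta+o(1).
\]

\emph{Case 2: $e$ lies in a layer $\ell'>\ell$.} Under every index $j$, we have $M\ge b_\ell$ with probability $1-o(1)$. The gain per unit cost is thus at most $a_{\ell'}-b_\ell+o(1)$ if $e\in C_{\ell'j}$. Otherwise it is $o(1)$, because $b_{\ell'}<b_\ell$. By \eqref{eq:spread},
\[
\sum_{e\in S\cap\Omega_{\ell'}}F_p(e\mid K)\le(a_{\ell'}-b_\ell)\,\bar u_{\ell'}+o(t)\le\lambda(a_{\ell'}-b_\ell)\,s_{\ell'}+20\gamma_{\ell'}^{1/3}+o(t).
\]
The separation between the costs of the layers gives $\gamma_{\ell'}^{1/3}\le(m/k_\ell^4)^{1/3}\le1/(mk_\ell)\le t/m$. Also $\lambda a_{\ell'}\le h_{\ell'}(\lambda)\le\bar h$ and $\lambda b_\ell\ge\zeta-o(1)$. So the sum is at most $(\bar h-\zeta)s_{\ell'}+o(t)$.

Adding the two cases and using $c(S\setminus C)\le t$,
\begin{equation}\label{eq:gainS}
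F_p(S)-F_p(K)\le t(\bar h-\zeta)+o(t).
\end{equation}
Finally, $R_p(S)\le R_p(K)+t\le R_p(C)+t$. With \eqref{eq:gainC} and \eqref{eq:gainS}, this gives
\[
5\big(f_p(C)-f_p(S)\big)\ge t\,(\zeta-\kappa-o(1))>0
\]
for large $m$. This contradicts the optimality of $S$.
\end{proof}

\paragraph{Conclusion.}
By Lemma~\ref{lem:rigid} and Fact~\ref{fact:pearce}, every action outside $\cC$ is dominated on $\cF$. Let $J$ be uniform. By \eqref{eq:values}, Lemma~\ref{lem:needle} applies with $\mathcal P=\cC$, $v=(1+256\gamma)/5$ and $\chi=2^{-m}$. If $\nu\le m/3$ and $T\le2^{m/3}$, then for some $j$,
\[
\E\sum_{t=1}^Tf_j(A_t)\le\nu+T\Big(\frac{1+256\gamma}5+2^{-m/3}\Big)\le\nu+\frac{1+256\gamma+5\cdot2^{-m/3}}{a_L}\,Tf_j^* .
\]
Choose $L$ with $1/a_L<\frac14+\eta$, and then take $m$ large. Since $n\le1+Lm^{2\cdot4^L}$, we have $n^\epsilon\le m/3$ for $\epsilon=4^{-L-1}$ and large $m$. \qed

\subsection{Proof of Theorem~\ref{thm:lbcard}}

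Fix $\gamma\in(0,\frac12)$ and let $n=\lceil2k/\gamma\rceil$. For each $k$-set $O$, put $u=|S\cap O|/k$ and $z=\min\{1,|S\setminus O|/k\}$, and define
\[
f_O(S)=\tfrac12\big(2u+z(1-u)-\psi(u)\big),\qquad\psi(u)=u^2-(u-\gamma)_+^2 .
\]
The function $2u+z(1-u)=u+1-(1-u)(1-z)$ is submodular by Fact~\ref{fact:product}. The function $\psi$ is convex with slope in $[0,2\gamma]$. So $f_O\in\cM$, and adding any arm to a set of fewer than $k$ arms strictly increases $f_O$. All such sets are therefore dominated on $\cF=\{f_O\}$.

If $|S|=k$, then $f_O(S)=\frac12(1+(u-\gamma)_+^2)$. In particular $f_O^*\ge1-\gamma$. For uniformly random $O$ and a fixed $k$-set $S$, the mean of $u$ is at most $\gamma/2$. Hoeffding's inequality for sampling without replacement then gives $\PP(u>\gamma)\le e^{-\gamma^2k/2}$.

Apply Lemma~\ref{lem:needle} to the family $\mathcal P$ of $k$-sets, with $f_\circ=\frac12$ and $\chi=e^{-\gamma^2k/2}$. For $\epsilon=\frac12$ we have $2^\nu T\chi\to0$ as $k\to\infty$. Choosing $\gamma$ with $\frac1{2(1-\gamma)}<\frac12+\eta$ completes the proof. \qed

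\subsection{Proof of Theorem~\ref{thm:ucb}}

Let $\Omega=\mathbb F_k\times\mathbb F_k$, and give each arm cost $1/k$. Let $\cC=\{C_j\}$ consist of the graphs of the $k^{d+1}$ polynomials of degree at most $d$. Two of them intersect in cost at most $\gamma=d/k<1/72$.

Put $\kappa=32\gamma$. Obtain $R_j$ from Lemma~\ref{lem:correct} with $d_{C_j}=0$ and $d_{C_i}=c(C_i\cap C_j)/\kappa$ for $i\ne j$. Let $\cF$ consist of the functions
\[
f_j(S)=\frac{c(S\cap C_j)+\kappa R_j(S)}{1+\kappa}.
\]
Then $f_j\in\cM$ and $f_j(C_j)=1$. Every other feasible set has $c(S\cap C_j)<1$, so $C_j$ is the only maximizer of $f_j$. The learner therefore plays only members of $\cC$.

For $i\ne j$ we have $f_j(C_i)=\kappa/(1+\kappa)$. Lemma~\ref{lem:needle} with $\nu=0$ and $\chi=k^{-d-1}$ bounds the expected reward per round by $\kappa+Tk^{-d-1}$. For $T\le k^d$ this is at most $33d/k$. \qed

\end{document}
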